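\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Volume Growth and Mean-Square Stabilization of Constrained Large Scale Systems With Multiplicative Noise and Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time linear subsystems with a common nominal model, whose average input must equal a prescribed feedback of their average state. Without noise and with instantaneous communication, Qi, Zhang and Ju showed that such a system is stabilizable exactly when the prescribed average dynamics is stable. Here the subsystems carry independent multiplicative noises, and their states are relayed over a directed network with fixed delays. Firstly, we obtain the optimal controller and a necessary and sufficient condition for mean-square stabilizability, with nonlinear controllers allowed. Secondly, when the noise covariances are multiples of one Kronecker product, we evaluate this condition on every network. The result is a min--max formula in which the network enters only through the weighted volumes of its balls. Thirdly, for an arbitrary common noise law on a network whose ball sizes do not depend on the center, the condition reduces to two coupled Riccati equations of the order of one subsystem. For scalar subsystems with state noise and one hop of communication per step, the tolerable variance on rings tends to zero as the prescribed pole tends to one, whereas on sufficiently large two-dimensional tori it stays above $0.694$.
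\end{abstract}

\section{Introduction}

Wind farms, fleets of batteries and vehicle formations consist of many similar units which must jointly meet a requirement on their average behavior. In such large scale systems a unit learns the states of distant units only after a delay, and its own parameters and actuators fluctuate at random. A designer then needs to know whether the units can be stabilized at all without violating the requirement, and how the answer depends on the communication network.

Optimal control with decentralized information is hard in general, and linear laws need not be optimal \cite{wit}. The problem is tractable for partially nested information \cite{hochu}, and it is convex when the delays satisfy a triangle-type inequality \cite{rcl}. For additive Gaussian noise, Lamperski and Lessard \cite{ll} solved the state feedback problem on a delay graph explicitly. Multiplicative noise is different in that it destroys stabilizability beyond a critical variance \cite{akg,elia}. Riccati-type solutions of stochastic problems are known for mean-field systems \cite{zqf}, for several controllers with differently delayed state information \cite{qxz}, and for two controllers with nested information \cite{xwz}. For a fixed consensus algorithm on a lattice, Allegra \emph{et al.} \cite{abms} found that multiplicative noise of positive variance is tolerated only in dimensions greater than two.

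Constraints on the average of identical agents were studied by Madjidian and Mirkin \cite{mm}, who showed that the optimal gain is block diagonal plus block rank one. Qi, Zhang and Ju \cite{qzj} treated the constraint $\bar u_k=\bar F\bar x_k$ in discrete time. Their main theorem states that stabilizability, stability of $A+B\bar F$, and solvability of two coupled algebraic Riccati equations (AREs) are equivalent. They named stochastic systems and delay constraints as open directions. Madjidian, Mirkin and Rantzer \cite{mmr} solved a continuous-time $H^2$ version in which all pairs of agents are subject to the same limitation, such as one common delay. Seugnet and Gao \cite{sg} recently solved a finite horizon version with heterogeneous agents, additive noise and full information. The present setting differs from \cite{mm,qzj,mmr,sg} in three respects: 1) the noise is multiplicative; 2) the delays vary from pair to pair and may be infinite; 3) as a consequence, stability of $A+B\bar F$ is no longer sufficient, and stabilizability depends on the network.

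To our knowledge this dependence has not been determined before. We first solve the finite horizon problem (Theorem \ref{thm:fin}) by adapting the decomposition of \cite{ll} to multiplicative noise and to the constraint. We then extend the three-way equivalence of \cite{qzj} (Theorem \ref{thm:equiv}). Our main result, Theorem \ref{thm:main}, makes the condition explicit for separable noise, which means that the covariance at subsystem $j$ is $\sigma_j^2$ times a fixed Kronecker product. The system is then mean-square stabilizable if and only if $A+B\bar F$ is stable and
\begin{equation*}
\inf_{w_1,\dots,w_v>0}\ \max_{j}\ \sigma_j^2\Big(p+\sum_{t\ge0}c_t\,\frac{w_j}{\sum_{i\in\cN_{j,t}}w_i}\Big)<1 .
\end{equation*}
Here $\cN_{j,t}$ is the set of subsystems that hear from $j$ within $t$ steps, and $p,c_t\ge0$ are computed from a single subsystem. Theorem \ref{thm:two} gives two AREs of the order of one subsystem, together with the optimal law, in two cases: no multiplicative noise on any network, and any common noise law with equal weights and ball sizes independent of the center. The condition, controller and cost of \cite{qzj} are the case without noise and delay. Finally, for scalar subsystems with state noise, optimal control retains a positive noise margin on large two-dimensional tori where static translation-invariant nearest-neighbor feedback loses it (Corollary \ref{cor:lattice}).

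Section II treats the finite horizon and Section III the infinite horizon. Section IV works out examples, and Section V concludes.

\textbf{Notations:} A prime denotes transposition, $|\cdot|$ the Euclidean norm or the size of a set, $\otimes$ the Kronecker product, and $e_j$ the $j$-th unit vector of $\mathbb R^v$. Inequalities between symmetric matrices are in the semidefinite order, and between families of matrices they hold member by member. A matrix is stable if its spectral radius is less than one. For numbers $w_i$ and a set $\cN$ we put $w(\cN)=\sum_{i\in\cN}w_i$.

\section{Optimal Control Over a Finite Horizon}

\subsection{Problem Formulation}

For $i=1,\dots,v$, let the state $x_k^i\in\mathbb R^n$ and the input $u_k^i\in\mathbb R^m$ obey
\begin{equation}\label{sys}
x_{k+1}^i=Ax_k^i+Bu_k^i+\xi_{k+1}^i,\qquad \xi_{k+1}^i=\Delta_k^iz_k^i,\qquad z_k^i=\begin{bmatrix}x_k^i\\u_k^i\end{bmatrix}.
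\end{equation}
The random matrices $\Delta_k^i\in\mathbb R^{n\times(n+m)}$ have zero mean and a law that does not depend on $k$. All the $x_0^i$ and $\Delta_k^i$ are square integrable and mutually independent. We write $a^i=\E x_0^i$, $\xi_0^i=x_0^i-a^i$ and
\[
\Pi_i(S)=\E[(\Delta_k^i)'S\Delta_k^i].
\]
Vectors without a superscript are stacked over $i$. A bar on a vector denotes the weighted sum of its blocks, as in $\bar x=\sum_i\mu_ix^i$. The imposed constraint is
\begin{equation}\label{con}
\bar u_k=\bar F_k\bar x_k\quad\text{almost surely},
\end{equation}
with given matrices $\bar F_k$. A subsystem of weight zero does not appear in \eqref{con} and can be controlled separately, so we take all $\mu_i\ne0$.

Subsystem $i$ receives the state of subsystem $j$ with a delay $d_{ji}\in\{0,1,\dots\}\cup\{\infty\}$. Throughout the paper,
\begin{equation}\label{tri}
d_{ii}=0,\qquad d_{li}\le d_{lj}+d_{ji}+1 .
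\end{equation}
This condition, of the type used in \cite{rcl}, says that information is relayed. It holds for the shortest-path delays of any directed graph. It also holds for
\begin{equation}\label{hop}
d_{ji}=\max\{\operatorname{dist}(j,i)-1,\,0\},
\end{equation}
where each subsystem sees the current states of its neighbors and messages advance one hop per step.

A controller is \emph{admissible} if \eqref{con} holds and each $u_k^i$ is a square integrable Borel function of $\{x_s^j:\ s+d_{ji}\le k\}$. The model and the mean $a$ are known to all subsystems. The law $u_k^i=\bar F_kx_k^i$ is always admissible.

For $z=(x,u)$ and a tuple $S=(S_1,\dots,S_v)$ of symmetric matrices, put
\[
\ell(z)=\sum_{i}\big[(x^i)'Qx^i+(u^i)'Ru^i\big],\qquad \pi_S(z)=\sum_i(z^i)'\Pi_i(S_i)z^i .
\]

\begin{problem}\label{pr1}
Minimize $J_N=\sum_{k=0}^N\E\,\ell(z_k)$ over all admissible controllers.
\end{problem}

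\begin{assumption}\label{as1}
$Q\ge0$ and $R>0$.
\end{assumption}

\begin{remark}
The problem of \cite{qzj} is the case $\Delta_k^i=0$, $d_{ji}=0$, $x_0=a$.
\end{remark}

\subsection{Solution to Problem \ref{pr1}}

The balls of the network are $\cN_{j,t}=\{i:\ d_{ji}\le t\}$ for $1\le j\le v$ and $t\ge0$. The index $j=0$ is reserved for the mean, and $\cN_{0,t}=\{1,\dots,v\}$. If $h$ is the largest finite delay, then $\cN_{j,t}=\cN_{j,h}$ for $t\ge h$.

Given a gain $\bar F$, put $\bar A=A+B\bar F$ and
\[
\cZ_{j,t}=\{z=(x,u):\ z^i=0\text{ for }i\notin\cN_{j,t},\ \ \bar u=\bar F\bar x\}.
\]
Let $z^+$ be the vector with blocks $Ax^i+Bu^i$. For $z\in\cZ_{j,t}$ it vanishes outside $\cN_{j,t}$, and its weighted sum is $\bar A\bar x$. In this section, objects that depend on $\bar F$ are formed with $\bar F=\bar F_k$ when they are used at time $k$.

Put $\omega_0^j=x_0^j$ and $\omega_{s+1}^j=\Delta_s^j$, and order these variables first by $s$ and then by $j$. Let $\mathcal G_{j,s}^-$ be the $\sigma$-field of the variables preceding $\omega_s^j$, and let $\mathcal G_{j,s}$ include $\omega_s^j$ as well. Define
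\[
D_{0,0}\,y=\E y,\qquad D_{j,s}\,y=\E[y\,|\,\mathcal G_{j,s}]-\E[y\,|\,\mathcal G_{j,s}^-]\quad(j\ge1),
\]
and $\cI_k=\{(0,0)\}\cup\{(j,s):1\le j\le v,\ 0\le s\le k\}$. The first lemma splits any closed-loop trajectory, linear or not, into noise-free trajectories that spread along the balls.

\begin{lemma}\label{lem:dec}
The following hold under every admissible controller.

(a) $z_k=\sum_{\cI_k}D_{j,s}z_k$, and $\E f(z_k)=\sum_{\cI_k}\E f(D_{j,s}z_k)$ for every quadratic form $f$.

(b) For $(j,s)\in\cI_k$, almost surely $D_{j,s}z_k\in\cZ_{j,k-s}$ and $D_{j,s}x_{k+1}=(D_{j,s}z_k)^+$. Moreover $D_{0,0}x_0=a$, and $D_{j,s}x_s=e_j\otimes\xi_s^j$ for $j\ge1$.

(c) $\sum_j\E[(\xi_{k+1}^j)'S_j\xi_{k+1}^j]=\E\,\pi_S(z_k)$ for every $S$.
\end{lemma}

\begin{proof}
Let $\mathcal F_k^i=\sigma(\omega_s^j:\ s+d_{ji}\le k)$. We show by induction on $k$ that $z_k^i$ is $\mathcal F_k^i$-measurable. Let $s+d_{ji}\le k$. The state $x_s^j$ is a function of $\omega_s^j$ and, if $s\ge1$, of $z_{s-1}^j$, which is $\mathcal F_{s-1}^j$-measurable. By \eqref{tri},
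\begin{equation}\label{nest}
r+d_{lj}\le s-1\ \Longrightarrow\ r+d_{li}\le s+d_{ji}\le k .
\end{equation}
Hence $\mathcal F_{s-1}^j\subset\mathcal F_k^i$. So all the data of subsystem $i$ at time $k$, including $x_k^i$, are $\mathcal F_k^i$-measurable, and the induction is complete.

In particular $\Delta_k^i$ is independent of $z_k^i$. This gives square integrability of the states and (c). The sum in (a) telescopes, and its terms are orthogonal martingale differences, which proves (a).

If $i\notin\cN_{j,k-s}$, then $z_k^i$ is a function of variables other than $\omega_s^j$, so $D_{j,s}z_k^i=0$ by independence. Applying $D_{j,s}$ to \eqref{con} now gives $D_{j,s}z_k\in\cZ_{j,k-s}$. Next, $\xi_k^i$ is $\mathcal G_{i,k}$-measurable and has zero mean given $\mathcal G_{i,k}^-$. Therefore
\begin{equation}\label{Dxi}
D_{j,s}\xi_k^i=\xi_k^i\ \text{ if }(j,s)=(i,k),\qquad D_{j,s}\xi_k^i=0\ \text{ otherwise}.
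\end{equation}
Since $D_{j,s}z_{s-1}=0$ for $s\ge1$, the rest of (b) follows by applying $D_{j,s}$ to \eqref{sys} and to $x_0=a+\xi_0$.
\end{proof}

By a \emph{family} $X$ we mean matrices $X_{j,t}\ge0$, for $0\le j\le v$ and $t\ge0$, with $X_{j,t}=X_{j,h}$ for $t\ge h$. The matrix $X_{j,t}$ has order $n|\cN_{j,t}|$ and is regarded as a quadratic form on the vectors $x$ that vanish outside $\cN_{j,t}$. For $j\ge1$, let $S_j(X)$ be the diagonal block of $X_{j,0}$ that belongs to subsystem $j$. Define the family $\cR(X)$ by
\begin{equation}\label{ric}
x'\cR(X)_{j,t}\,x=\min_{u:\ z=(x,u)\in\cZ_{j,t}}\big\{\ell(z)+\pi_{S(X)}(z)+(z^+)'X_{j,t+1}z^+\big\}.
\end{equation}

This is a Riccati map. In the coordinates of $\cN_{j,t}$, write the expression in braces as $x'G_{11}x+2u'G_{21}x+u'G_{22}u$, so that $G_{22}\ge I\otimes R>0$. Let $\mu_{\cN}$ be the column of the weights in $\cN_{j,t}$, and put
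\[
U=\mu_{\cN}'\otimes I_m,\qquad \Omega=UG_{22}^{-1}U'>0,\qquad T=\mu_{\cN}'\otimes\bar F+UG_{22}^{-1}G_{21}.
\]
The unique minimizer in \eqref{ric} is $u=L_{j,t}(X)x$, where
\begin{equation}\label{gain}
L_{j,t}(X)=G_{22}^{-1}(U'\Omega^{-1}T-G_{21}),\qquad
\cR(X)_{j,t}=G_{11}-G_{21}'G_{22}^{-1}G_{21}+T'\Omega^{-1}T .
\end{equation}
For an admissible controller and a family $X$, set
\[
V_k(X)=\sum_{(j,s)\in\cI_k}\E\big[(D_{j,s}x_k)'X_{j,k-s}D_{j,s}x_k\big].
\]
The initial value does not depend on the controller:
\begin{equation}\label{V0}
V_0(X)=a'X_{0,0}\,a+\sum_{j=1}^v\E[(\xi_0^j)'S_j(X)\xi_0^j].
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumption \ref{as1}, every admissible controller and every family $X$ satisfy
\[
\E\,\ell(z_k)+V_{k+1}(X)\ge V_k(\cR(X)).
\]
Equality holds if and only if $D_{j,s}u_k=L_{j,k-s}(X)D_{j,s}x_k$ almost surely for all $(j,s)\in\cI_k$.
\end{lemma}

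\begin{proof}
By Lemma \ref{lem:dec}(b) and (c), the terms of $V_{k+1}(X)$ with $s=k+1$ add up to $\E\,\pi_{S(X)}(z_k)$. By (a) and (b), the left side is therefore the sum over $\cI_k$ of the expected value of the braces in \eqref{ric}, taken at $t=k-s$ and $z=D_{j,s}z_k\in\cZ_{j,t}$. Compare each term with its minimum.
\end{proof}

\begin{theorem}\label{thm:fin}
Let Assumption \ref{as1} hold. Put $X^{N+1}=0$, and for $k=N,\dots,0$ put $X^k=\cR(X^{k+1})$ and $L_{j,t}^k=L_{j,t}(X^{k+1})$. The minimum in Problem \ref{pr1} is $V_0(X^0)$. It is attained by the linear controller
\begin{equation}\label{ctrl}
u_k=\sum_{(j,s)\in\cI_k}L_{j,k-s}^k\,\zeta_k^{j,s},\qquad
\zeta_{k+1}^{j,s}=\big(I\otimes A+(I\otimes B)L_{j,k-s}^k\big)\zeta_k^{j,s},
\end{equation}
where $\zeta_0^{0,0}=a$ and $\zeta_s^{j,s}=e_j\otimes\xi_s^j$ for $j\ge1$.
\end{theorem}

\begin{proof}
Summing Lemma \ref{lem:step} with $X=X^{k+1}$ over $k$ gives $J_N\ge V_0(X^0)$ for every admissible controller.

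Under \eqref{ctrl}, induction gives $x_k=\sum_{\cI_k}\zeta_k^{j,s}$. Each pair $(\zeta_k^{j,s},L_{j,k-s}^k\zeta_k^{j,s})$ lies in $\cZ_{j,k-s}$. Hence \eqref{con} holds, and $u_k^i$ is a linear function of $a$ and of the $\xi_s^j$ with $s+d_{ji}\le k$. We have $\xi_0^j=x_0^j-a^j$ and $\xi_s^j=x_s^j-Ax_{s-1}^j-Bu_{s-1}^j$ for $s\ge1$. By induction on $k$ and \eqref{nest}, these are linear functions of $a$ and of the data of subsystem $i$. So \eqref{ctrl} is admissible.

For $j\ge1$, $\zeta_k^{j,s}$ is a deterministic linear function of $\xi_s^j$, and $\zeta_k^{0,0}$ is deterministic. Thus \eqref{Dxi} gives $D_{j,s}x_k=\zeta_k^{j,s}$ and $D_{j,s}u_k=L_{j,k-s}^k\zeta_k^{j,s}$. Equality therefore holds in Lemma \ref{lem:step} at every step.
\end{proof}

\begin{remark}
For fixed $j$, the vectors $\zeta_k^{j,s}$ with $k-s\ge h$ share one gain, so only their sum has to be stored. The memory of \eqref{ctrl} is thus bounded independently of $N$. Riccati recursions indexed by the balls of a delay graph, and controllers of the form \eqref{ctrl}, are due to \cite{ll} for additive noise. The term $\pi_{S(X)}$ is absent there. It couples all the recursions and is the source of the stabilizability threshold.
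\end{remark}

The constrained minimization has a closed form whenever the stage costs of the subsystems are proportional to each other. Let $\Gamma\ge0$ have order $n+m$, with blocks $\Gamma_{11},\Gamma_{21},\Gamma_{22}$ and $\Gamma_{22}>0$. For $P\ge0$ define
\begin{equation}\label{local}
\begin{aligned}
\Lambda&=\Gamma_{22}+B'PB,& K&=-\Lambda^{-1}(\Gamma_{21}+B'PA),\\
\Phi(\Gamma,P)&=\Gamma_{11}+A'PA-K'\Lambda K,\qquad& \Psi&=(\bar F-K)'\Lambda(\bar F-K).
\end{aligned}
\end{equation}
Completing the square gives
\begin{equation}\label{square}
(z^i)'\Gamma z^i+(Ax^i+Bu^i)'P(Ax^i+Bu^i)=(x^i)'\Phi(\Gamma,P)x^i+(u^i-Kx^i)'\Lambda(u^i-Kx^i).
\end{equation}
So $\Phi$ represents the minimum of the left side over $u^i$. In particular $\Phi\ge0$, and $\Phi$ is monotone and concave in $(\Gamma,P)$.

\begin{lemma}\label{lem:share}
Let $\theta_i>0$ and $w_i=\mu_i^2/\theta_i$. Every $z\in\cZ_{j,t}$ satisfies
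\[
\sum_i\theta_i\big[(z^i)'\Gamma z^i+(Ax^i+Bu^i)'P(Ax^i+Bu^i)\big]\ge\sum_i\theta_i(x^i)'\Phi(\Gamma,P)x^i+\frac{\bar x'\Psi\bar x}{w(\cN_{j,t})}.
\]
Equality holds exactly for
\begin{equation}\label{share}
u^i=Kx^i+\frac{\mu_i}{\theta_i\,w(\cN_{j,t})}(\bar F-K)\bar x,\qquad i\in\cN_{j,t}.
\end{equation}
\end{lemma}

\begin{proof}
With $y^i=\Lambda^{1/2}(u^i-Kx^i)$, the constraint reads $\sum_{i\in\cN_{j,t}}\mu_iy^i=\Lambda^{1/2}(\bar F-K)\bar x$. The Cauchy--Schwarz inequality gives $\bar x'\Psi\bar x\le w(\cN_{j,t})\sum_i\theta_i|y^i|^2$. Equality holds exactly when $\theta_iy^i/\mu_i$ is constant on $\cN_{j,t}$, and together with the constraint this is \eqref{share}. Now use \eqref{square}.
\end{proof}

We say that the network has \emph{uniform growth} if $|\cN_{j,t}|=\nu_t$ does not depend on $j\ge1$. Vertex-transitive graphs are examples. We call the problem \emph{reducible} in either of the following cases:
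\begin{itemize}
\item[(A)] all $\Pi_i$ vanish, and the network and the weights are arbitrary;
\item[(B)] the $\Pi_i$ are equal, the $\mu_i$ are equal, and the network has uniform growth.
\end{itemize}
In both cases we write $\Pi$ for $\Pi_i$ and put $M_{j,t}=\sum_{i\in\cN_{j,t}}\mu_i^2$.

\begin{corollary}\label{cor:red}
Let the problem be reducible and let Assumption \ref{as1} hold. Suppose that
\begin{equation}\label{form}
x'X_{j,t}x=\sum_i(x^i)'Px^i+\bar x'\bar P_{j,t}\bar x,\qquad P\ge0,\quad\bar P_{j,t}\ge0,
\end{equation}
where in case (B) $\bar P_{j,t}$ is the same for all $j\ge1$. Form \eqref{local} with $\Gamma=\diag(Q,R)+\Pi(S_1(X))$. Then $\cR(X)$ is of the same kind, with
\begin{equation}\label{upd}
P\mapsto\Phi(\Gamma,P),\qquad \bar P_{j,t}\mapsto \Psi/M_{j,t}+\bar A'\bar P_{j,t+1}\bar A,
\end{equation}
and $L_{j,t}(X)$ is given by \eqref{share} with $\theta_i=1$. In particular this applies to all the families $X^k$ of Theorem \ref{thm:fin}.
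\end{corollary}

\begin{proof}
We have $S_j(X)=P+\mu_j^2\bar P_{j,0}$, so $\Pi(S_j(X))$ does not depend on $j$ in either case. In \eqref{ric}, the matrix $\bar P_{j,t+1}$ contributes $\bar x'\bar A'\bar P_{j,t+1}\bar A\bar x$ for every feasible $u$. Lemma \ref{lem:share} with $\theta_i=1$ minimizes the remaining terms.
\end{proof}

\section{Stabilization and Control Over an Infinite Horizon}

\subsection{Problem Formulation}

From now on $\bar F_k=\bar F$, and the cost is $J=\sum_{k=0}^\infty\E\,\ell(z_k)$.

\begin{definition}
System \eqref{sys} is \emph{mean-square stabilizable} if, for all independent square integrable initial states, some admissible controller gives $\E|x_k|^2\to0$.
\end{definition}

\begin{problem}\label{pr2}
Decide whether \eqref{sys} is mean-square stabilizable, and if so find a stabilizing admissible controller that minimizes $J$.
\end{problem}

\begin{assumption}\label{as2}
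The pair $(A,Q^{1/2})$ is observable.
\end{assumption}

\begin{remark}\label{rem:weights}
Stabilizability does not involve $Q$ and $R$. It does not depend on the weights either, because the substitution $z^i\mapsto\mu_iz^i$ preserves \eqref{sys} and the information pattern, and turns every weight into one.
\end{remark}

The obstruction to stabilization is that correcting one noise term creates new ones. We measure this effect as follows. Let $\bar A$ be stable. A \emph{response} to $\xi\in\mathbb R^n$ at subsystem $j$ is a square summable deterministic sequence with
\[
z_t\in\cZ_{j,t},\qquad x_{t+1}=z_t^+,\qquad x_0=e_j\otimes\xi .
\]
The choice $u_t^i=\bar Fx_t^i$ gives one. For $S=(S_1,\dots,S_v)\ge0$, define $\cH(S)=(\cH_1(S),\dots,\cH_v(S))$ by
\begin{equation}\label{H}
\xi'\cH_j(S)\xi=\inf\Big\{\sum_{t\ge0}\pi_S(z_t):\ (z_t)\text{ is a response to }\xi\text{ at }j\Big\}.
\end{equation}
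The right side is a quadratic form in $\xi$, being the infimum of a nonnegative quadratic form over the fibers of a linear surjection. The map $\cH$ is monotone and positively homogeneous.

\begin{definition}
The \emph{noise gain} is $\kappa=\inf\{\lambda>0:\ \cH(S)\le\lambda S\text{ for some }S>0\}$.
\end{definition}

In the language of \cite{ln}, $\kappa$ is the Collatz--Wielandt number of $\cH$. We need two lemmas, one on $\cR$ and one on $\cH$.

\begin{lemma}\label{lem:obs}
Under Assumptions \ref{as1} and \ref{as2}, $\cR$ is continuous, monotone and concave. There is $\eta>0$ such that
\begin{equation}\label{obs}
\sum_{r=t}^{t+n-1}\ell(z_r)\ge\eta|x_t|^2
\end{equation}
for every deterministic sequence with $x_{r+1}=z_r^+$. Moreover $\cR^n(0)\ge\eta I$, and every admissible controller satisfies
\begin{equation}\label{obs2}
\sum_{r=k}^{k+n-1}\E\,\ell(z_r)\ge\eta\,\E|x_k|^2 .
\end{equation}
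\end{lemma}

\begin{proof}
Continuity follows from \eqref{gain}. By \eqref{ric}, $\cR$ is a minimum of monotone affine functions of $X$, so it is monotone and concave.

The left side of \eqref{obs} is a nonnegative quadratic form in $(x_t,u_t,\dots,u_{t+n-1})$. If it vanishes, then the inputs vanish and $Q^{1/2}A^rx_t^i=0$ for $r<n$, so $x_t=0$. The form is thus positive definite, which gives \eqref{obs}. Following the minimizers in \eqref{ric} for $n$ steps and dropping the terms $\pi$ gives $\cR^n(0)\ge\eta I$. Finally, $n$ applications of Lemma \ref{lem:step} bound the left side of \eqref{obs2} below by $V_k(\cR^n(0))$, which is at least $\eta\,\E|x_k|^2$ by Lemma \ref{lem:dec}(a).
\end{proof}

Let $\bar A$ be stable, and let $\Gamma\ge0$ have order $n+m$, with $\Gamma_{22}$ now allowed to be singular. Define $P_\Gamma$ by letting $\xi'P_\Gamma\xi$ be the infimum of $\sum_t(z_t^i)'\Gamma z_t^i$ over the square summable trajectories from $\xi$ of one noise-free, unconstrained subsystem. Put
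\begin{equation}\label{PsiG}
\Psi_\Gamma=\begin{bmatrix}I\\\bar F\end{bmatrix}'\Gamma\begin{bmatrix}I\\\bar F\end{bmatrix}+\bar A'P_\Gamma\bar A-P_\Gamma .
\end{equation}

\begin{lemma}\label{lem:H}
Let $\bar A$ be stable, $\Gamma\ge0$, $\theta_i>0$ and $w_i=\mu_i^2/\theta_i$. Then $\Psi_\Gamma\ge0$. The infimum of $\sum_t\sum_i\theta_i(z_t^i)'\Gamma z_t^i$ over the responses to $\xi$ at $j$ equals $\xi'H_j\xi$, where
\begin{equation}\label{Hj}
H_j=\theta_j\Big[P_\Gamma+\sum_{t\ge0}\frac{w_j}{w(\cN_{j,t})}(\bar A^t)'\Psi_\Gamma\bar A^t\Big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\Gamma>0$. The pair $(A,B)$ is stabilizable because $\bar A$ is stable. By standard linear quadratic theory \cite{lr}, $P_\Gamma=\Phi(\Gamma,P_\Gamma)$ and the corresponding matrix $A+BK$ is stable. Setting $u^i=\bar Fx^i$ in \eqref{square} shows that $\Psi_\Gamma=\Psi\ge0$.

Along any response, $x_t\to0$ and $\bar x_t=\mu_j\bar A^t\xi$. Sum Lemma \ref{lem:share} with $P=P_\Gamma$ over $t$. The terms in $P_\Gamma$ telescope, and since $\mu_j^2=\theta_jw_j$ we obtain the lower bound $\xi'H_j\xi$. Under the law \eqref{share}, each $x_t^i$ obeys the stable dynamics $A+BK$ driven by an exponentially decaying input. This law therefore generates a response, and the response attains the bound.

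For general $\Gamma$, apply the result to $\Gamma+\varepsilon I$ and let $\varepsilon\downarrow0$. The infimum in the lemma and the one that defines $P_{\Gamma+\varepsilon I}$ run over fixed sets of square summable sequences. Hence they decrease to their values at $\varepsilon=0$, and \eqref{PsiG} and \eqref{Hj} pass to the limit.
\end{proof}

\subsection{Solution to Problem \ref{pr2}}

We first extend the equivalence of \cite[Theorem 2]{qzj}. As in that paper, the optimal cost serves as the Lyapunov function.

\begin{theorem}\label{thm:equiv}
Under Assumptions \ref{as1} and \ref{as2}, the following are equivalent:

1) system \eqref{sys} is mean-square stabilizable;

2) $\bar A=A+B\bar F$ is stable and $\kappa<1$;

3) the coupled AREs $X=\cR(X)$ have a solution $X\ge0$.

If they hold, the solution is unique, positive definite and equal to $\lim_N\cR^N(0)$. The controller \eqref{ctrl} with the constant gains $L_{j,t}(X)$ makes $\E|x_k|^2$ decay exponentially and minimizes $J$. The minimum is $V_0(X)$, given by \eqref{V0}.

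If they fail, and every $x_0^i$ has a positive definite covariance, then $\inf_k\E|x_k|^2>0$ under every admissible controller.
\end{theorem}

\begin{proof}
We use two further assertions:

1*) for some initial states with positive definite covariances, some admissible controller gives $\inf_k\E|x_k|^2=0$;

2*) $\bar A$ is stable, and no nonzero $S\ge0$ satisfies $\cH(S)\ge S$.

Clearly 1) implies 1*). We show that all five assertions are equivalent, which also proves the last statement of the theorem.

`1*) $\Rightarrow$ 2*)': By Lemma \ref{lem:dec}, $\E|\bar x_k|^2\ge\E|D_{1,0}\bar x_k|^2=\mu_1^2\,\E|\bar A^k\xi_0^1|^2$. Hence $\inf_k\|\bar A^k\|=0$, and $\bar A$ is stable.

Let $S\ge0$ satisfy $\cH(S)\ge S$. Choose $b$ such that $\sum_t\pi_S(z_t)\le b|x|^2$ along the noise-free trajectory from any $x$ under $u^i=\bar Fx^i$. Fix $N$, and take $j\ge1$ and $s\le N$. Continue the sequence $D_{j,s}z_k$, $s\le k<N$, from the state $D_{j,s}x_N$ by that law. By Lemma \ref{lem:dec}(b), this is almost surely a response to $\xi_s^j$ at $j$. Therefore
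\[
(\xi_s^j)'S_j\xi_s^j\le(\xi_s^j)'\cH_j(S)\xi_s^j\le\sum_{k=s}^{N-1}\pi_S(D_{j,s}z_k)+b\,|D_{j,s}x_N|^2 .
\]
Take expectations and sum over $j$ and $s$. Lemma \ref{lem:dec}(a) gives
\[
\sum_{s=0}^N\sum_j\E[(\xi_s^j)'S_j\xi_s^j]\le\sum_{k=0}^{N-1}\E\,\pi_S(z_k)+b\,\E|x_N|^2 .
\]
By Lemma \ref{lem:dec}(c), the terms with $s\ge1$ cancel the first sum on the right. Thus $\sum_j\E[(\xi_0^j)'S_j\xi_0^j]\le b\,\E|x_N|^2$ for every $N$, which forces $S=0$.

`2) $\Rightarrow$ 2*)': Take $Y>0$ and $\lambda<1$ with $\cH(Y)\le\lambda Y$. Let $0\le S\le\cH(S)$, and choose $b$ with $S\le bY$. Iterating $\cH$ gives $S\le b\lambda^rY$ for all $r$, so $S=0$.

`2*) $\Rightarrow$ 3)': The families $X^{(N)}=\cR^N(0)$ are nondecreasing, so $X^{(N)}\le\cR(X^{(N)})$. Put $S^{(N)}=S(X^{(N)})$. Let $z_r\in\cZ_{j,r}$, $r\ge t$, be square summable with $x_{r+1}=z_r^+$. Inserting $z_r$ in \eqref{ric} and telescoping yields
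\begin{equation}\label{sub}
x_t'X_{j,t}^{(N)}x_t\le\sum_{r\ge t}\big[\ell(z_r)+\pi_{S^{(N)}}(z_r)\big].
\end{equation}
Suppose that $b_N=\sum_j\Tr S_j^{(N)}\to\infty$. Along a subsequence, $S^{(N)}/b_N$ converges to a nonzero $S\ge0$. Apply \eqref{sub} with $t=0$ to a fixed response to $\xi$ at $j$, divide by $b_N$, and pass to the limit. This gives $\xi'S_j\xi\le\sum_r\pi_S(z_r)$. The response was arbitrary, so $S\le\cH(S)$, contrary to 2*).

Hence $S^{(N)}$ is bounded. Then \eqref{sub} with $u_r^i=\bar Fx_r^i$ shows that $X^{(N)}$ is bounded. So $X^{(N)}$ converges, and by continuity its limit solves $X=\cR(X)$.

`3) $\Rightarrow$ 1)': By Lemma \ref{lem:obs}, $X=\cR^n(X)\ge\cR^n(0)\ge\eta I$. Choose $b>\eta$ with $X\le bI$, so that $\eta\,\E|x_k|^2\le V_k(X)\le b\,\E|x_k|^2$. As in Theorem \ref{thm:fin}, the controller \eqref{ctrl} is admissible and gives equality in Lemma \ref{lem:step}:
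\begin{equation}\label{lyap}
V_k(X)-V_{k+1}(X)=\E\,\ell(z_k).
\end{equation}
So $V_k(X)$ is nonincreasing, and \eqref{obs2} gives $V_{k+n}(X)\le(1-\eta/b)V_k(X)$. Hence $\E|x_k|^2$ decays exponentially.

`3) $\Rightarrow$ 2)': The implications already proved show that $\bar A$ is stable. Put $S=S(X)>0$. Along the noise-free trajectory from $e_j\otimes\xi$ under $u_t=L_{j,t}(X)x_t$, equation \eqref{ric} telescopes to
\[
\sum_t\ell(z_t)+\sum_t\pi_S(z_t)\le\xi'S_j\xi .
\]
By \eqref{obs} and $R>0$, this trajectory is square summable and $\sum_t\ell(z_t)\ge\eta|\xi|^2$. It is thus a response, and $\cH_j(S)\le S_j-\eta I$ for all $j$. Hence $\kappa<1$.

It remains to prove optimality and uniqueness. Summing \eqref{lyap} shows that \eqref{ctrl} has cost $V_0(X)$. If another admissible controller has finite cost, then \eqref{obs2} gives $\E|x_k|^2\to0$, so $V_k(X)\to0$. Summing Lemma \ref{lem:step} then gives $J\ge V_0(X)$.

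Let $X$ and $Y$ be two solutions, and let $\lambda>0$ be the largest number with $\lambda Y\le X$. The map $\cR^n$ is monotone and concave. If $\lambda<1$, then
\[
X=\cR^n(X)\ge\cR^n(\lambda Y)\ge\lambda Y+(1-\lambda)\eta I,
\]
which contradicts the choice of $\lambda$. So $Y\le X$, and by symmetry $X=Y$.
\end{proof}

We now compute $\kappa$. The noise is called \emph{separable} if
\begin{equation}\label{sep}
\Pi_i(S)=\sigma_i^2\,\Tr(\Sigma S)\,\Gamma,\qquad \sigma_i>0,\quad\Sigma\ge0,\quad\Gamma\ge0 .
\end{equation}
This holds when the vector of stacked columns of $\Delta_k^i$ has covariance $\sigma_i^2\,\Gamma\otimes\Sigma$. It covers every common noise law when $n=1$. In any dimension it covers uncorrelated entries of equal variance, and also fading or packet loss in a single actuator.

\begin{theorem}\label{thm:main}
Let the noise be separable, and let the delays be any that satisfy \eqref{tri}. When $\bar A$ is stable, put
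\[
p=\Tr(\Sigma P_\Gamma),\qquad c_t=\Tr\big(\Sigma(\bar A^t)'\Psi_\Gamma\bar A^t\big),\qquad
f_j(w)=\sigma_j^2\Big(p+\sum_{t\ge0}c_t\frac{w_j}{w(\cN_{j,t})}\Big).
\]
Then
\begin{equation}\label{main}
\kappa=\inf_{w_1,\dots,w_v>0}\ \max_{1\le j\le v}f_j(w).
\end{equation}
System \eqref{sys} is mean-square stabilizable if and only if $\bar A$ is stable and the number \eqref{main} is less than one.

Moreover, $\min_jf_j(w)\le\kappa\le\max_jf_j(w)$ for every $w>0$. In particular, if $\sigma_j=\sigma$ and the network has uniform growth, then
\begin{equation}\label{mainu}
\kappa=\sigma^2\Big(p+\sum_{t\ge0}\frac{c_t}{\nu_t}\Big).
\end{equation}
\end{theorem}

\begin{proof}
If $\Sigma=0$, both sides of \eqref{main} vanish, so let $\Sigma\ne0$. For $\theta_i>0$ and $w_i=\mu_i^2/\theta_i$, the matrices \eqref{Hj} satisfy
\begin{equation}\label{trace}
\sigma_j^2\Tr(\Sigma H_j)=\theta_jf_j(w).
\end{equation}

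Suppose that $S>0$ and $\cH(S)\le\lambda S$. Take $\theta_i=\sigma_i^2\Tr(\Sigma S_i)>0$. Then $\Pi_i(S_i)=\theta_i\Gamma$, and Lemma \ref{lem:H} gives $\cH_j(S)=H_j$. By \eqref{trace}, $f_j(w)\le\lambda$ for all $j$. Hence the right side of \eqref{main} is at most $\kappa$.

Conversely, let $w>0$ and $\lambda>\max_jf_j(w)$. Take $\theta_i=\mu_i^2/w_i$ and
\[
S_j=\frac{H_j}{\lambda}+\frac{\theta_j\,(1-f_j(w)/\lambda)}{\sigma_j^2\Tr\Sigma}\,I>0 .
\]
By \eqref{trace}, $\sigma_j^2\Tr(\Sigma S_j)=\theta_j$. Lemma \ref{lem:H} then gives $\cH_j(S)=H_j\le\lambda S_j$, so $\kappa\le\lambda$. This proves \eqref{main}. The stabilizability criterion follows from Theorem \ref{thm:equiv} with $Q=I$ and $R=I$.

Given $w>0$ and $\tilde w>0$, choose $j$ to maximize $\tilde w_j/w_j$. Then $\tilde w_j/\tilde w(\cN_{j,t})\ge w_j/w(\cN_{j,t})$ for all $t$. Since $c_t\ge0$, we get $f_j(\tilde w)\ge f_j(w)$. Taking the infimum over $\tilde w$ gives $\kappa\ge\min_jf_j(w)$. The choice $w_i=1$ yields \eqref{mainu}.
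\end{proof}

\begin{remark}
For actuator fading with $m=1$ we have $\Delta_k^i=\delta_k^i[\,0\ \ B\,]$, $\Sigma=BB'$ and $\Gamma=\diag(0,1)$. Then $p$ is a minimum control energy, and $\sigma^2p<1$ is Elia's condition \cite{elia} for one unconstrained plant. The series in \eqref{mainu} is the exact additional price of the constraint and the network.
\end{remark}

\begin{remark}
Formula \eqref{main} also locates the threshold for nonseparable noise, up to a factor that does not depend on the network or on $\bar F$. Suppose that the covariance of the entries of each $\Delta_k^i$ has its eigenvalues in $[b_1,b_2]$, with $b_1>0$. Then $b_1\Tr(S)I\le\Pi_i(S)\le b_2\Tr(S)I$ for $S\ge0$. By \eqref{H}, $b_1\kappa_0\le\kappa\le b_2\kappa_0$, where $\kappa_0$ is \eqref{main} with $\sigma_j=1$, $\Sigma=I$ and $\Gamma=I$.
\end{remark}

In the reducible cases separability is not needed, and the optimal controller is explicit as well.

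\begin{theorem}\label{thm:two}
Let the problem be reducible, and let Assumptions \ref{as1} and \ref{as2} hold. System \eqref{sys} is mean-square stabilizable if and only if $\bar A$ is stable and the equations
\begin{align}
P&=\Phi(\Gamma,P),\qquad\text{where }\Gamma=\diag(Q,R)+\Pi(S_1),\label{are1}\\
S_j&=P+\sum_{t\ge0}\frac{\mu_j^2}{M_{j,t}}(\bar A^t)'\Psi\bar A^t,\qquad 1\le j\le v,\label{are2}
\end{align}
with $K$ and $\Psi$ from \eqref{local}, have a positive semidefinite solution. In case (A), \eqref{are1} is the standard ARE. In case (B), $\mu_j^2/M_{j,t}=1/\nu_t$, so there are just two equations of order $n$.

The solution is then unique, and $S_j\ge P>0$. The optimal stabilizing controller is
\begin{equation}\label{opt}
u_k^i=Kx_k^i+\mu_i(\bar F-K)\Big[\frac{\bar A^k\bar a}{M_{0,0}}+\sum_{j=1}^v\ \sum_{t=d_{ji}}^{k}\frac{\mu_j\bar A^t\xi_{k-t}^j}{M_{j,t}}\Big].
\end{equation}
With $\bar P=\sum_{t\ge0}(\bar A^t)'\Psi\bar A^t$, the optimal cost is
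\begin{equation}\label{cost}
J^*=\sum_i(a^i)'Pa^i+\frac{\bar a'\bar P\bar a}{M_{0,0}}+\sum_j\E[(\xi_0^j)'S_j\xi_0^j].
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar A$ be stable and let \eqref{are1}--\eqref{are2} hold. Define $X$ by \eqref{form} with
\begin{equation}\label{Pbar}
\bar P_{j,t}=\sum_{r\ge0}(\bar A^r)'\Psi\bar A^r/M_{j,t+r}.
\end{equation}
Then $S_j(X)=S_j$, and Corollary \ref{cor:red} gives $X=\cR(X)$. Theorem \ref{thm:equiv} now yields stabilizability and \eqref{cost}. Insert the gains \eqref{share} in \eqref{ctrl}, and use $\sum_{\cI_k}\zeta_k^{j,s}=x_k$, $\bar\zeta_k^{0,0}=\bar A^k\bar a$ and $\bar\zeta_k^{j,s}=\mu_j\bar A^{k-s}\xi_s^j$. The result is \eqref{opt}.

Conversely, let the system be stabilizable. Then $\bar A$ is stable and $\cR^N(0)$ increases to a limit. By Corollary \ref{cor:red}, $\cR^N(0)$ has the form \eqref{form}, with matrices $P^{(N)}$ and $\bar P_{j,t}^{(N)}$ generated from zero by \eqref{upd}. The matrices $S_1^{(N)}$ are nondecreasing and $\Phi$ is monotone, so $P^{(N)}$ is nondecreasing by induction. As $P^{(N)}\le S_1^{(N)}$, it converges. By \eqref{form}, $\bar P_{j,t}^{(N)}$ converges too. The limits form a fixed point of \eqref{upd}. Since $\bar A$ is stable, they satisfy \eqref{Pbar}, and hence \eqref{are1}--\eqref{are2}.

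The solution $X$ is unique, so the $S_j$ and $\Gamma$ are unique. For this $\Gamma$, the map $P\mapsto\Phi(\Gamma,P)$ is monotone and concave, and its $n$-th iterate at zero is at least $\eta I$ by \eqref{obs}. So $P\ge\eta I$, and the last step in the proof of Theorem \ref{thm:equiv} shows that $P$ is unique.
\end{proof}

\begin{remark}
If $\Pi=0$, then $\kappa=0$ and stability of $\bar A$ is the only condition. If in addition all delays vanish, the bracket in \eqref{opt} equals $\bar x_k/\sum_i\mu_i^2$, and for $x_0=a$ we recover the controller and the cost of \cite[Theorem 2]{qzj}. If instead $d_{ji}=h$ for all $j\ne i$, then \eqref{are2} gives
\[
\sum_jS_j=(v-1)\Big(P+\sum_{t<h}(\bar A^t)'\Psi\bar A^t\Big)+(P+\bar P),
\]
the discrete-time counterpart of the cost in \cite[Theorem 3.1]{mmr}. By Remark \ref{rem:weights}, the test of case (B), written with $1/\nu_t$, decides stabilizability for unequal weights too.
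\end{remark}

Finally we show how the geometry of the network affects the threshold.

\begin{corollary}\label{cor:lattice}
Let $n=m=1$, $B\ne0$ and $\alpha=A+B\bar F\in(0,1)$. Let $\xi_{k+1}^i=\delta_k^ix_k^i$, where $\delta_k^i$ has variance $\sigma^2>0$, and let the delays be given by \eqref{hop}.

(a) On a vertex-transitive graph whose balls of radius $r$ have $\beta_r$ vertices, the system is mean-square stabilizable if and only if
\begin{equation}\label{scalar}
\sigma^2\sum_{r\ge0}\alpha^{2r}/\beta_r<1 .
\end{equation}

(b) If $\sigma^2\ge\alpha/\operatorname{artanh}\alpha$, the system is not stabilizable on a ring of any size. This bound tends to zero as $\alpha\uparrow1$.

(c) If $\sigma^2\le 2/(\pi\tanh(\pi/2))=0.694\ldots$, then for every $\alpha$ the system is stabilizable on the torus $(\mathbb Z/q\mathbb Z)^2$ for all sufficiently large $q$.

(d) Let the weights be equal. For every $\sigma$ there is $\alpha_0<1$ such that, for $\alpha>\alpha_0$ and $q\ge3$, no static, linear, translation-invariant nearest-neighbor feedback that obeys the constraint stabilizes the system on $(\mathbb Z/q\mathbb Z)^2$.
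\end{corollary}

\begin{proof}
Here $\Sigma=1$ and $\Gamma=\diag(1,0)$. One subsystem can be driven to zero in one step, so $P_\Gamma=1$ and $\Psi_\Gamma=\alpha^2$. Thus $p=1$, $c_t=\alpha^{2t+2}$ and $\nu_t=\beta_{t+1}$, and \eqref{mainu} gives (a).

On a ring $\beta_r\le2r+1$, and $\sum_r\alpha^{2r}/(2r+1)=\alpha^{-1}\operatorname{artanh}\alpha$. This gives (b).

On the torus $\beta_r=2r^2+2r+1$ once $q>2r$. By dominated convergence, as $q\to\infty$ the series in \eqref{scalar} tends to
\[
\sum_{r\ge0}\frac{\alpha^{2r}}{2r^2+2r+1}<\sum_{r\ge0}\frac{2}{(2r+1)^2+1}=\frac\pi2\tanh\frac\pi2 .
\]
This gives (c).

In (d) the closed loop is $x_{k+1}^i=\sum_\tau g_\tau x_k^{i+\tau}+\xi_{k+1}^i$, where $\tau$ runs over the five lattice vectors of length at most one. The constraint says that $\sum_\tau g_\tau=\alpha$. Put $\hat g(\phi)=\sum_\tau g_\tau e^{\mathrm i\phi\cdot\tau}$ and $\gamma_t=q^{-2}\sum_\phi|\hat g(\phi)|^{2t}$, with $\phi$ ranging over the grid $\frac{2\pi}{q}\{0,\dots,q-1\}^2$.

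Take initial states of mean zero and variance one. The $\xi_s^i$ are uncorrelated, so $y_k=q^{-2}\E|x_k|^2$ satisfies
\[
y_k=\gamma_k+\sigma^2\sum_{s<k}\gamma_{k-1-s}\,y_s .
\]
Suppose that $y_k\to0$. The second moments obey a finite-dimensional time-invariant linear recursion, so the decay is exponential. Summing over $k$ then gives $\sigma^2\sum_t\gamma_t<1$. In particular $|\hat g|<1$ on the grid, and Parseval's identity gives $\sum_\tau g_\tau^2<1$. Consequently
\[
\alpha^2-|\hat g(\phi)|^2=\sum_{\tau_1,\tau_2}g_{\tau_1}g_{\tau_2}\big(1-\cos(\phi\cdot(\tau_1-\tau_2))\big)\le2|\phi|^2\Big(\sum_\tau|g_\tau|\Big)^2\le10|\phi|^2 .
\]
Comparing the grid sum of a coordinatewise decreasing function with its integral, we obtain
\[
\frac1{\sigma^2}>\frac1{q^2}\sum_\phi\frac1{1-|\hat g(\phi)|^2}\ge\frac1{4\pi^2}\int_{[0,2\pi]^2}\frac{d\phi}{1-\alpha^2+10|\phi|^2}.
\]
The integral does not depend on $q$ or $g$, and it tends to infinity as $\alpha\uparrow1$. This proves (d).
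\end{proof}

\begin{remark}
Part (d) is a version of the fragility of consensus in low dimensions found in \cite{abms}, and is included for comparison. Parts (b) and (c) show that in the present model this fragility is unavoidable in dimension one, whereas in dimension two it is removed by memory and relaying over the same links.
\end{remark}

\section{Numerical Examples}

We take the data of the example in \cite{qzj},
\[
A=2,\quad B=1,\quad\bar F=-1.5,\quad Q=R=1,\quad v=5,
\]
so that $\alpha=1/2$. We add state noise of variance $\sigma^2$ and use the delays \eqref{hop}. Without the constraint, each subsystem is stabilizable exactly for $\sigma^2<1$. With the constraint and any nonzero weights, the system is stabilizable exactly for $\sigma^2<\sigma_*^2$, where Theorem \ref{thm:main} gives the following values.

\begin{center}
\begin{tabular}{l|ccccc}
network & no links & directed ring & star & ring & complete\\\hline
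$\sigma_*^2$ & $3/4$ & $0.8690$ & $0.9062$ & $10/11$ & $15/16$
\end{tabular}
\end{center}

The star does not have uniform growth. With $w=y$ at the center and $w=1$ at the four leaves,
\[
\frac{f_{\rm center}}{\sigma^2}=1+\frac{y}{3(y+4)},\qquad
\frac{f_{\rm leaf}}{\sigma^2}=1+\frac1{4(y+1)}+\frac1{12(y+4)} .
\]
These agree at $y=\sqrt{13}/2$, so the two-sided bound in Theorem \ref{thm:main} gives $\kappa\approx1.1036\,\sigma^2$.

Now take the ring with $\mu_i=1$. Then $\nu_0=3$ and $\nu_t=5$ for $t\ge1$, and \eqref{are1}--\eqref{are2} become
\[
P=1+\sigma^2S+\frac{4P}{1+P},\qquad S=P+\frac{(P-3)^2}{10(1+P)} .
\]
Eliminating $S$ gives
\[
(10-11\sigma^2)P^2-(40+4\sigma^2)P-(10+9\sigma^2)=0 .
\]
This equation has a nonnegative root exactly when $\sigma^2<10/11$, in agreement with the table. For $\sigma^2=1/2$ we find $P=29/3$, $S=121/12$ and $K=-29/16$. For $k\ge1$, the optimal controller \eqref{opt} is
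\[
u_k^i=-\frac{29}{16}x_k^i+\frac5{48}\big(\xi_k^{i-1}+\xi_k^i+\xi_k^{i+1}\big)+\frac1{32}\bar x_{k-1},
\qquad \xi_k^j=x_k^j-2x_{k-1}^j-u_{k-1}^j .
\]

\section{Conclusions}

We have extended the stabilization theorem for large scale systems with a constraint on the average to independent multiplicative noises and relayed communication with fixed delays. Stability of the prescribed average dynamics must be supplemented by the condition $\kappa<1$. For separable noise, $\kappa$ is an explicit function of the weighted volumes of the balls of the network. For a common noise law on a network of uniform growth, two Riccati equations of the order of one subsystem decide stabilizability. In the remaining cases the criterion of Theorem \ref{thm:equiv} is still exact, but we have no closed form for it. Noisy measurements, correlated noises and limits on the size of messages are not covered and remain to be studied.

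\end{document}
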